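# A SHORT PROOF OF THE BROWN–HAN ADMISSIBILITY THEOREM FOR NORMAL MEANS WITH AN UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

Suppose that $X\sim N_p(\theta,\sigma^2I_p)$ and $W\sim\sigma^2\chi^2_m$ are independent, and that $\theta$ is estimated under normalized squared error loss with $\sigma^2$ unknown. Brown and Han showed that a generalized Bayes estimator is admissible if its prior density is differentiable in $\theta$ and satisfies conditions of growth, asymptotic flatness and local finiteness. We give a short direct proof, which uses neither Blyth's method nor a sequence of Bayes estimators. An integration by parts transfers risk comparisons to a second estimation problem, in which the given estimator is the unique Bayes rule and has finite Bayes risk. The flatness condition is unchanged and weak differentiability suffices. Local finiteness is not needed, and the growth condition is required only of the conditional prior of $\theta$ at almost every fixed variance.

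*AMS subject classifications:* 62C15, 62C10.

*Keywords and phrases:* admissibility, generalized Bayes estimator, normal mean, unknown variance, integration by parts.

## 1. Introduction

A Bayes estimator with finite Bayes risk under quadratic loss is admissible for a simple reason: any competitor that is at least as good has the same Bayes risk, and so must be the same estimator. For an improper prior the Bayes risk is usually infinite and this argument fails.

The main theorem of Brown & Han [B-H], their Theorem 1, gives conditions under which an improper prior nevertheless yields an admissible estimator of a normal mean when the variance is unknown. We show that under these conditions the simple argument can be restored by changing the quantity being estimated.

### 1.1. Background

For a known variance, Brown (1971) related admissibility to the recurrence of a diffusion. Brown & Hwang (1982) gave sufficient conditions of growth and asymptotic flatness on the prior, with a proof by the method of Blyth (1951). B-H extended those conditions and that proof to an unknown variance. Theirs is the only earlier proof of the theorem known to us. Maruyama & Strawderman (2021, 2023) treat a particular family of hierarchical priors in the same model, again following Blyth and Brown & Hwang.

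Several ingredients below are old. The logarithmic cutoff is the one used by Brown (1971), Brown & Hwang (1982) and B-H. The integration by parts is the one behind Stein's (1981) identity and the van Trees inequality (van Trees 1968; Gill & Levit 1995), and Lemma 2 is a relative of Brown's (1971) formula for the Bayes risk. Direct arguments starting from a supposed improvement go back to Hodges & Lehmann (1951) and Karlin (1958). What we add is the change of estimand, carried out separately at each value of the variance.

### 1.2. Outline and Contributions

The proof in B-H truncates the prior in both parameters and forms the Bayes estimators of the truncated priors. It writes the excess Bayes risk as an integrated squared difference of two ratios of integrals. This is split into two parts, each treated by the Cauchy–Schwarz inequality and dominated convergence, and Blyth's lemma then gives admissibility. The present paper makes two contributions.

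- We replace that scheme by one expansion of squares and the triangle inequality. Write $\tau=1/\sigma^2$ and let $g$ be the conditional prior density of $\theta$. Growth implies that an estimator at least as good as the generalized Bayes rule for $\theta$ is also at least as good, on average, for $X+\tau^{-1}\nabla_\theta\log g$. Flatness says that the rule has finite Bayes risk for this new estimand. No result from B-H and no admissibility criterion is assumed.
- The same proof needs fewer hypotheses. The variance is never truncated, so the local finiteness condition disappears. The only limit is taken at a fixed variance, so the growth condition need not be integrated over the variance.

Section 2 sets up the problem, Section 3 states the results, and Section 4 contains the proofs.

## 2. Definition and Notation

Let $p,m\ge1$, and let $\tau=1/\sigma^2$ be the precision, written $\eta^2$ in B-H. We observe independent

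$$X\sim N_p(\theta,\tau^{-1}I_p),\qquad W\sim\tau^{-1}\chi^2_m .$$

Write $z=(x,w)\in\mathbb R^p\times(0,\infty)$, and let $f=f(z\mid\theta,\tau)$ be the density of $(X,W)$. All gradients are with respect to $\theta$, so that $\nabla f=\tau(x-\theta)f$. An estimator is a measurable function $\delta(z)$ with values in $\mathbb R^p$. Its risk, which may be infinite, is

$$R(\theta,\tau,\delta)=\int\tau\|\delta(z)-\theta\|^2f\,dz .$$

**Definition 1.** *An estimator $\delta_0$ is admissible if every estimator whose risk is at most that of $\delta_0$ for all $(\theta,\tau)$ has the same risk function as $\delta_0$.*

The prior is $G(d\theta,d\tau)=g(\theta;\tau)\pi(\tau)\,d\theta\,d\tau$, where $g$ and $\pi$ are nonnegative, measurable and possibly improper. "Almost every $\tau$" refers to the measure $\pi(\tau)\,d\tau$. The generalized Bayes estimator is

$$\delta_G(z)=\frac1{D(z)}\iint\theta\,\tau fg\pi\,d\theta\,d\tau,\qquad D(z)=\iint\tau fg\pi\,d\theta\,d\tau. \tag{1}$$

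We make two standing assumptions.

**(A)** The estimator exists: for almost every $z$, the integrals in (1) converge absolutely and $D(z)>0$.

**(B)** The gradient exists: for almost every $\tau$, the function $g(\cdot\,;\tau)$ is weakly differentiable. That is, it and its distributional gradient are locally integrable. We use a jointly measurable version of $\nabla g$.

B-H assume (A) explicitly and (B) implicitly; see Remark 1.

We use three elementary facts about a weakly differentiable function $u$ on $\mathbb R^p$. The product rule holds for $u$ times a locally Lipschitz function, and $\nabla u=0$ almost everywhere on $\{u=0\}$ (Gilbarg & Trudinger 1983, Sections 7.3–7.4). Also,

$$\int\nabla u\,d\theta=0\quad\text{if $u$ and $\nabla u$ are integrable.} \tag{2}$$

To see (2), integrate by parts against $\chi(\theta/r)$, where $\chi$ is smooth with compact support and $\chi(0)=1$, and let $r\to\infty$.

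For a fixed $\tau$ and a weakly differentiable $h(\theta)\ge0$, define

$$T_h=x+\frac{\nabla h(\theta)}{\tau h(\theta)},\qquad Q_\tau(\delta,h)=\iint\tau\|\delta(z)-T_h\|^2fh\,dz\,d\theta\in[0,\infty].$$

Ratios with denominator $h$ are set to zero where $h=0$. When $h=g(\cdot\,;\tau)$ we write $T_g$ and $Q_\tau(\delta,g)$. Thus $Q_\tau(\delta,h)$ is the integrated risk of $\delta$ as an estimator of $T_h$. The reason for this definition is the product rule

$$\nabla(fh)=\tau(T_h-\theta)fh. \tag{3}$$

## 3. Main Results

### 3.1. Admissibility Theorem

The first condition limits the tails of the conditional prior.

**Condition 1** (Conditional Growth). *For almost every $\tau$,*

$$\Gamma(\tau)=\int_{\|\theta\|>1}\frac{g(\theta;\tau)}{\|\theta\|^2\log^2(\|\theta\|\vee2)}\,d\theta<\infty .$$

The second is Condition 2 of B-H, with their operator $J^*$ written out.

**Condition 2** (Asymptotic Flatness). *With $\gamma(z)=D(z)^{-1}\iint f\,(\nabla g)\,\pi\,d\theta\,d\tau$,*

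$$\iiint\tau\Big\|\gamma(z)-\frac{\nabla g}{\tau g}\Big\|^2fg\pi\,d\theta\,d\tau\,dz<\infty .$$

Condition 2 has a statistical meaning. For estimating $T_g$, the rule $\delta_G$ is the unique Bayes rule and its Bayes risk is finite.

**Lemma 1.** *Assume (A), (B) and Condition 2. For every estimator $\delta$,*

$$\int Q_\tau(\delta,g)\,\pi\,d\tau=\int Q_\tau(\delta_G,g)\,\pi\,d\tau+\int\|\delta-\delta_G\|^2D\,dz, \tag{4}$$

*and the first term on the right is finite.*

**Theorem 1.** *Assume (A) and (B). If Conditions 1 and 2 hold, then $\delta_G$ is admissible.*

The theorem of B-H is a special case.

**Corollary 1** (B-H, Theorem 1). *Assume (A) and (B). Suppose that Condition 2 holds and that*

$$\int_0^\infty\tau^{-1}\,\Gamma(\tau)\,\pi(\tau)\,d\tau<\infty, \tag{5}$$

$$G\{\|\theta\|<B,\ \tau<B\}<\infty\quad\text{for all }B<\infty. \tag{6}$$

*Then $\delta_G$ is admissible.*

Here (5) and (6) are Conditions 1 and 4 of B-H. The corollary is immediate, because (5) forces $\Gamma(\tau)<\infty$ for almost every $\tau$. Hypothesis (6) is not used.

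### 3.2. Scope of the Hypotheses

The following remarks are not needed for the proofs.

**Remark 1 (Differentiability):** B-H state no smoothness class, but their proof uses the identity $\nabla_x\int fg\,d\theta=\int f\,\nabla g\,d\theta$ for all $x$. This identity, with absolutely convergent integrals, already implies (B). Indeed, put $u=ge^{-\tau\|\theta\|^2/2}$ and $v=(\nabla g-\tau\theta g)e^{-\tau\|\theta\|^2/2}$. With $t=\tau x$, the identity reads

$$\int e^{t^T\theta}v\,d\theta=-t\int e^{t^T\theta}u\,d\theta\qquad(t\in\mathbb R^p).$$

Both sides extend to entire functions of $t$. At imaginary $t$ the equality says, in Fourier terms, that $v$ is the weak gradient of $u$. Hence $\nabla g$ is the weak gradient of $g$, and (B) costs no generality. Note that $g$ may vanish or be unbounded.

**Remark 2 (The hypotheses are strictly weaker):** Let $p\le2$, $g\equiv1$ and $\pi(\tau)=1/\tau$. Both (5) and (6) fail. Conditions 1 and 2 hold, and Theorem 1 gives the classical admissibility of $\delta_G=X$.

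**Remark 3 (Hierarchical priors):** We make no claim about Theorems 2 and 3 of B-H, which concern a particular hierarchical family with parameters $a,b,k$. Their verification of flatness for that family requires their integral (39) to be finite. The substitution $u=\eta r$ turns that integral into

$$\int_0^\infty\eta^{-2k}\,d\eta\ \int_0^\infty u^{2b-1}(1+u^2)^{-a-b-2}\,du,$$

which is infinite for every $k$. Their Theorem 2 therefore needs a different argument, although their Theorem 1 is unaffected. For admissibility in that family when $\pi(\tau)=1/\tau$, see Maruyama & Strawderman (2021, 2023).

## 4. Proofs

**Proof of Lemma 1:** Let $E_z$ denote expectation over $(\theta,\tau)$ under the probability density $\tau fg\pi/D(z)$, so that $\delta_G(z)=E_z\theta$. Condition 2 states that

$$\int E_z\|x+\gamma(z)-T_g\|^2\,D(z)\,dz<\infty. \tag{7}$$

Thus, for almost every $z$, the vector $T_g$ has a finite second moment under $E_z$. Its mean is $x+\gamma(z)$, by the definition of $\gamma$.

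Fix such a $z$ at which (A) also holds. Since $D(z)$ and $E_z\|T_g-\theta\|$ are finite, both $fg$ and $\tau(T_g-\theta)fg$ are integrable in $\theta$ for almost every $\tau$. By (3) and (2), the second of these has integral zero. Integrating against $\pi$ gives $E_z(T_g-\theta)=0$, that is,

$$\delta_G(z)=E_zT_g=x+\gamma(z).$$

Consequently

$$E_z\|\delta(z)-T_g\|^2=E_z\|\delta_G(z)-T_g\|^2+\|\delta(z)-\delta_G(z)\|^2 .$$

Multiply by $D(z)$ and integrate over $z$. Tonelli's theorem gives (4), and the first term on its right is the finite integral (7). ∎

The next lemma shows that, for a compactly supported weight $h$, estimating $\theta$ and estimating $T_h$ differ only by terms that do not involve the estimator.

**Lemma 2.** *Fix $\tau>0$, and let $h\ge0$ be weakly differentiable with compact support. For every estimator $\delta$, the following identity holds in $[0,\infty]$:*

$$\int R(\theta,\tau,\delta)\,h\,d\theta+\frac1\tau\int\frac{\|\nabla h\|^2}{h}\,d\theta=Q_\tau(\delta,h)+p\int h\,d\theta. \tag{8}$$

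**Proof of Lemma 2:** Expanding the squares shows that

$$\|\delta-\theta\|^2+\|T_h-x\|^2=\|\delta-T_h\|^2+\|x-\theta\|^2+2(\delta-x)^T(T_h-\theta).$$

Multiply by $\tau fh$ and integrate over $\theta$, with $z$ fixed. By (3), the last term becomes $2(\delta(z)-x)^T\nabla(fh)$. Since $h$ has compact support, this is integrable, and its integral is zero by (2). The other four terms are nonnegative, so we may integrate them over $z$ and exchange the order of integration. Using $\int f\,dz=1$ and $\int\tau\|x-\theta\|^2f\,dz=p$, we obtain (8). ∎

**Proof of Theorem 1:** Suppose that $R(\theta,\tau,\delta)\le R(\theta,\tau,\delta_G)$ for all $(\theta,\tau)$. Fix a $\tau$ for which $g(\cdot\,;\tau)$ is weakly differentiable and $\Gamma(\tau)<\infty$. For vector functions $u(z,\theta)$, write

$$\|u\|_\tau=\Big(\iint\tau\|u\|^2fg\,dz\,d\theta\Big)^{1/2}\in[0,\infty].$$

For integers $j\ge2$, let

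$$k_j(\theta)=\begin{cases}1,&\|\theta\|\le1,\\[2pt] 1-\log\|\theta\|/\log j,&1<\|\theta\|<j,\\[2pt] 0,&\|\theta\|\ge j.\end{cases}$$

These functions are Lipschitz and increase to $1$. By dominated convergence, with the integrand of $\Gamma(\tau)$ as the bound,

$$\varepsilon_j^2:=\|\tau^{-1}\nabla k_j\|_\tau^2=\frac1\tau\int_{1<\|\theta\|<j}\frac{g(\theta;\tau)}{\|\theta\|^2\log^2j}\,d\theta\longrightarrow0 .$$

Apply Lemma 2 with $h=k_j^2g$ to both $\delta$ and $\delta_G$. The left side of (8) is no larger for $\delta$ than for $\delta_G$, and $\int h\,d\theta$ is finite. Hence

$$Q_\tau(\delta,h)\le Q_\tau(\delta_G,h).$$

Where $h>0$ we have $T_h=T_g+2\nabla k_j/(\tau k_j)$, and $\nabla k_j=0$ almost everywhere on $\{k_j=0\}$. The last inequality therefore reads

$$\|k_j(\delta-T_g)-2\tau^{-1}\nabla k_j\|_\tau\le\|k_j(\delta_G-T_g)-2\tau^{-1}\nabla k_j\|_\tau .$$

By the triangle inequality and $0\le k_j\le1$,

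$$\|k_j(\delta-T_g)\|_\tau\le\|\delta_G-T_g\|_\tau+4\varepsilon_j .$$

Letting $j\to\infty$, monotone convergence gives

$$Q_\tau(\delta,g)\le Q_\tau(\delta_G,g).$$

This holds for almost every $\tau$. Integrate it against $\pi$ and apply Lemma 1 to get $\int\|\delta-\delta_G\|^2D\,dz=0$. Since $D>0$ almost everywhere, $\delta=\delta_G$ almost everywhere. The two estimators thus have the same risk function, and $\delta_G$ is admissible. ∎
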